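# Sharp Stability Thresholds for Subsampled Natural Gradient Algorithms under Independent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampled natural gradient descent (SNG) forms its gradient and its preconditioner from one small batch of independent samples. Beyond least squares, its small-sample convergence rates have been established through proxies, most recently squared volume sampling. We analyze the algorithm itself and find a stability threshold that this proxy does not have. Let $N$ be the effective dimension of the regularized Jacobian and $\kappa$ the condition number of the loss in function space. Apart from a logarithmic requirement, the worst-case critical sample size is $(1+o(1))N\sqrt\kappa/4$, whatever the number of parameters. Above it, SNG converges at the sketch-and-project rate divided by $\kappa$. Below it, SNG and its momentum variant SPRING can diverge for every step size. For Gaussian Jacobians with power-law spectra and no regularization, the critical sample size is instead of order $\kappa$. We extend the regularized rate to nonlinear models, and prove local linear convergence of MinSR to a ground state with Born sampling and batch centering. Finally, we show that an inexpensive reweighting of the residuals removes the polynomial dependence of the sample size on $\kappa$.

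## 1 Introduction

Natural gradient methods can train neural wavefunctions and physics-informed networks to high precision [3, 22]. Subsampling makes them affordable. With $k$ samples and $n\gg k$ parameters, a step requires only a $k\times k$ linear solve [5]. The resulting algorithm, called SNG or MinSR [3], and its momentum variant SPRING [4] are now widely used.

These methods are hard to analyze because the same samples enter the gradient and the inverted matrix. Earlier work typically uses two independent batches, or a batch large enough to estimate the whole preconditioner [5, 6]. Goldshlager, Hu and Lin [1] kept a single small batch and changed its distribution to squared volume sampling (SVS). For linear models and quadratic losses they obtained the rate $\alpha/(\gamma\kappa)$, where $\alpha$ is the sketch-and-project rate and $\gamma$ is a second moment. Their open directions include bounding $\gamma$, treating other sampling distributions, and proving rates for nonlinear models.

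SVS is not used in practice, so the central question remains: when does the actual algorithm attain this rate? We answer it for independent sampling, with matching upper and lower bounds.

| Algorithm and Jacobian | Converges linearly if | Can diverge for all step sizes if |
|---|---|---|
| SNG, general, regularized | $k\ge(1+o(1))N\sqrt\kappa/4$ and $(*)$ | $k\le(1-o(1))N\sqrt\kappa/4$ |
| SNG, Gaussian, unregularized | $k\ge C(\kappa+\log n)$ | $C\le k\le c\kappa$ |
| Reweighted, general, regularized | $(*)$ | |
| Reweighted, Gaussian, unregularized | $k\ge C\log(\kappa n)$ | |

*Table 1. Summary of the results. Condition $(*)$ asks that $k$ exceed $N$ by a logarithmic factor independent of $\kappa$.*

## 2 Contributions

We minimize $\mathcal L(v_\theta)$ over $\theta\in\mathbb R^n$, where $v_\theta\in\mathcal H=L^2(\Omega,\rho)$ and $\rho$ is the sampling distribution. Our model problem contains the consistent linear least-quadratics problem of [1].

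**Problem 2.1 (Consistent linear ansatz).** Let $v_\theta=J\theta$. Let $\mathcal L$ be $\mu$-strongly convex and $L$-smooth on $\mathcal H$, with minimizer $v^*=J\theta^*$, and put $\kappa=L/\mu$. We choose $\theta^*$ so that $\theta_0-\theta^*\in\operatorname{range}(J^\top)$.

1. **We determine the critical sample size of SNG, including its leading constant.** Theorem 4.3 gives the rate of [1] under independent sampling, with an absolute constant in place of $\gamma$. Theorem 4.4 shows that its sample size requirement is sharp.

2. **We locate the threshold when the regularization vanishes.** For Gaussian Jacobians with power-law spectra it is of order $\kappa$, provided $\kappa\gtrsim\log n$ (Theorem 5.1).

3. **We prove the regularized rate for nonlinear models and for MinSR.** Theorems 6.1 and 6.2 allow non-isolated minimizers. To our knowledge, the latter is the first linear rate for MinSR with a fixed sample size that may be far below the number of parameters.

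4. **We remove the instability.** After a reweighting, the expected step is exactly a preconditioned gradient step for every sampling distribution (Theorem 7.1).

## 3 Background

### 3.1 Subsampled Natural Gradients

Let $r=\nabla_v\mathcal L(v_\theta)$ and $\phi(x)=\nabla_\theta v_\theta(x)$. The Jacobian acts by $(Jy)(x)=\phi(x)^\top y$. Its adjoint is $J^\top$, and the Fisher matrix is $F=J^\top J=\mathbb E\,\phi\phi^\top$. We write $\|y\|_A^2=y^\top Ay$.

Each iteration draws a fresh batch $S=(x_1,\dots,x_k)$ independently from $\rho$. Let $J_S$ have rows $\phi(x_i)^\top$, and let $r_S$ have entries $r(x_i)$. SNG is the iteration

$$\theta_{t+1}=\theta_t-\eta\,d_S(r),\qquad d_S(r)=J_S^\top B_Sr_S,\qquad B_S=(J_SJ_S^\top+\lambda I)^{-1}.$$

SPRING with momentum $\beta\ge0$ starts from $\varphi_0=0$ and sets

$$\varphi_{t+1}=\beta\varphi_t+d_S(r-\beta J\varphi_t),\qquad \theta_{t+1}=\theta_t-\eta\varphi_{t+1}.$$

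Taking $\beta=0$ gives SNG.

### 3.2 Effective Dimension

For $\lambda>0$, put $\nu=\lambda/k$ and $G=F+\nu I$. Let $N,D\ge1$ satisfy

$$\phi(x)^\top G^{-1}\phi(x)\le N\quad\text{for all }x,\qquad 1+\|F\|/\nu\le D. \tag{1}$$

Thus $N$ bounds the ridge leverage, as in [16]. It can be much smaller than $n$. If $\sigma^2$ is the smallest positive eigenvalue of $F$, define

$$\alpha_\nu=\frac{\sigma^2}{\sigma^2+\nu}.$$

The rate in [1] is $\alpha=\lambda_{\min}^+(\mathbb E\,J_S^\top B_SJ_S)$. Operator Jensen gives $\mathbb E\,J_S^\top B_SJ_S\preceq FG^{-1}$, so under independent sampling $\alpha\le\alpha_\nu$. Our bounds therefore also hold with $\alpha$ in place of $\alpha_\nu$.

### 3.3 Leave-One-Out Formulas

For $f\in\mathcal H$ and $z\in\Omega$, define

$$\hat f=Jd_S(f),\qquad R_S=I-J_S^\top B_SJ_S,\qquad \delta_S(z)=\lambda+\phi(z)^\top R_S\phi(z).$$

Block inversion for the enlarged batch $S^+=(S,z)$ gives

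$$B_{S^+}=\begin{pmatrix}B_S&0\\0&0\end{pmatrix}+\frac{mm^\top}{\delta_S(z)},\qquad m=\begin{pmatrix}-B_SJ_S\phi(z)\\1\end{pmatrix}. \tag{2}$$

Here $m^\top f_{S^+}=f(z)-\hat f(z)$ and $J_{S^+}^\top m=R_S\phi(z)$. Write $S-i$ for the batch without $x_i$. Applying (2) to each sample in turn yields

$$d_S(r)=\sum_{i=1}^k\frac{R_{S-i}\,\phi(x_i)\,r(x_i)}{\delta_i},\qquad \delta_i=\delta_{S-i}(x_i)=\frac1{(B_S)_{ii}}. \tag{3}$$

Since $R_{S-i}$ is independent of $x_i$, the coupling in each term is confined to the scalar $\delta_i$.

### 3.4 Related Works

For consistent linear least squares, SNG is a block Kaczmarz method, and its dependence on the spectrum is well studied [9, 10]. For inconsistent least squares, [2] shows that uniform sampling targets a weighted problem. For variational Monte Carlo with independent samples, Wang and Liu [7] bound the squared gradient of SPRING up to a floor of order $1/k$, and give divergent examples at $\beta=1$. Hur [8] studies the statistical error of a single step as a ridge regression.

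We use several existing ideas. The weighted distance argument comes from [1]. Leave-one-out calculations are standard in kernel regression [18], as is splitting a spectrum into a head and a tail [17]. Our counterexamples use the classical fact that a product of positive definite operators can have an indefinite symmetric part [15]. The possibility that a coupled step fails to descend is familiar. What we add is the location of the threshold and the rate above it.

The reweighting in Section 7 adapts the jackknife of [13]. Related corrections use leverage scores of the full matrix [11, 12] or cross-fitted preconditioners [14].

## 4 Analysis without a Proxy

The deterministic direction with regularization $\bar\nu$ is $J^\top w$, where $(JJ^\top+\bar\nu I)w=r$. The following identity measures how far the mean SNG step is from satisfying this equation.

**Lemma 4.1 (Exact bias formula).** *Let $z\sim\rho$ be independent of $S$, and write $\delta=\delta_S(z)$. For $f,r\in\mathcal H$ and $\bar\nu>0$,*

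$$\langle f,r\rangle-\mathbb E\big[\langle f,\hat r\rangle+\bar\nu f_S^\top B_Sr_S\big]
=\mathbb E\left[\big((\delta-k\bar\nu)f(z)-\bar\nu\hat f(z)\big)\frac{r(z)-\hat r(z)}{\delta}\right]. \tag{4}$$

*If $\lambda=0$, assume that the inverses exist almost surely, and that $\|d_S(r)\|$ and $\|f_U\|\|B_U\|\|r_U\|$ are integrable for $U=S,S^+$.*

Up to a term of order $1/k$, the bias is thus controlled by the deviation of $\delta$ from a constant of our choosing. Placing that constant in the middle of the typical range of $\delta$ gives a sharp estimate.

**Lemma 4.2 (Mean and second moment).** *For each $\xi\in(0,1]$ there is a constant $C_\xi$ with the following property. Let $\lambda>0$, $k\ge C_\xi N\log(2ND)$ and $\bar\nu=(1+\frac N{2k})\nu$. Then $\bar\nu\le\frac98\nu$, and for every $r\in\mathcal H$ there is $w\in\mathcal H$ such that*

$$\mathbb E\,d_S(r)=J^\top w,\qquad \nu\|w\|\le\|r\|,$$

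$$\|(JJ^\top+\bar\nu I)w-r\|\le\Big(1+\frac\xi2\Big)\frac{N+2}{2k}\|r\|,\qquad \mathbb E\|d_S(r)\|^2_{F+\bar\nu I}\le\Big(1+\frac\xi2\Big)\|r\|^2.$$

The bias is a relative perturbation of $r$ in function space. The amount that can be tolerated therefore depends on $\kappa$, and not on the small singular values of $J$.

**Theorem 4.3 (Convergence above the threshold).** *Consider Problem 2.1 with $\lambda>0$ and $\xi\in(0,1]$. Suppose that*

$$k\ge(1+\xi)\frac{(N+2)(\sqrt\kappa+1)}4,\qquad k\ge C_\xi N\log(2ND),\qquad 0<\eta\le\frac\xi{8L}. \tag{5}$$

*Then SNG satisfies*

$$\mathbb E\|\theta_t-\theta^*\|_G^2\le\frac98\Big(1-\frac\xi6\,\eta\mu\alpha_\nu\Big)^t\|\theta_0-\theta^*\|_G^2.$$

These three results are proved in Appendix A. For fixed $\xi$, the largest permitted step gives a rate of order $\alpha_\nu/\kappa$.

For example, suppose $F$ has eigenvalues $i^{-p}$ with $p>1$, and $J$ has uniformly bounded left singular functions. Then $N=O(\nu^{-1/p})$ for $\nu\le1$. For $C\sqrt\kappa\le k\le n$, the resulting rate is of order

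$$\frac1\kappa\left(\frac{k}{n(\sqrt\kappa+\log k)}\right)^p.$$

This proves, for the actual algorithm, the superlinear dependence on $k$ predicted in [1].

For the converse, call an instance *unstable* if there are $c_0>0$ and $\theta_0\ne\theta^*$ such that SPRING satisfies

$$\|\mathbb E\theta_t-\theta^*\|\ge\|\theta_0-\theta^*\|\prod_{j<t}(1+c_0\eta_j)$$

for every $\beta\ge0$ and every deterministic sequence of positive step sizes $\eta_j$.

**Theorem 4.4 (Divergence below the threshold).** *Let $n\ge2$, $N\ge1$, $\kappa>1$, $\nu>0$ and $k\ge1$. Suppose that either*

1. *$k\le(N-1)(\sqrt\kappa-3)/4$, or*
2. *$N\ge2$, $\nu\le\nu_0(\kappa)$ and $k\le\frac14N\log(1/\nu)$, where $\nu_0(\kappa)>0$ depends only on $\kappa$.*

*Then there is an instance of Problem 2.1 that is unstable for $\lambda=k\nu$. It has $n$ parameters, leverage at most $N$, a quadratic loss of condition number $\kappa$, and uniform sampling on $[0,1]$. Moreover $1\le\|F\|\le2$.*

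The proof is in Appendix B. As $N,\kappa\to\infty$ with $\log(ND)=o(\sqrt\kappa)$, the two theorems give the worst-case critical sample size

$$k_{\rm crit}=(1+o(1))\,\frac{N\sqrt\kappa}4.$$

The second case shows that the logarithmic dependence on $D$ is also necessary. SVS, by contrast, is stable at every sample size when the step is small enough [1].

## 5 Vanishing Regularization

MinSR is often run with very little regularization. Theorem 4.3 then does not apply, but Lemma 4.1 does. For high-dimensional features, $\delta$ concentrates around a positive constant even when $\lambda=0$.

The *Gaussian model* has $\rho=\mathcal N(0,I_n)$ and $\phi(x)=\Sigma x$, where $\Sigma=\operatorname{diag}(\sigma_i)$, $\sigma_i^2=i^{-p}$ and $p>1$. In this model we set $\nu=k^{-p}$ and $G=F+\nu I$, and we allow any $0\le\lambda\le k\nu$.

**Theorem 5.1 (Threshold for Gaussian Jacobians).** *There are constants $c,C>0$, depending only on $p$, such that the following hold for Problem 2.1 in the Gaussian model with $n\ge4k$.*

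1. *If $k\ge C(\kappa+\log n)$ and $0<\eta\le c/L$, then SNG satisfies*
$$\mathbb E\|\theta_t-\theta^*\|_G\le C\big(1-c\,\eta\mu\,(k/n)^p\big)^t\|\theta_0-\theta^*\|_G. \tag{6}$$
2. *If $C\le k\le c\kappa$, then some quadratic loss of condition number $\kappa$ makes the instance unstable.*

The proof is in Appendix C. The relative fluctuations of $\delta$ are of order $k^{-1/2}$, and the loss tolerates a bias of order $\kappa^{-1/2}$. Instability therefore does not require outlying samples.

## 6 Nonlinear Models

Suppose $v_{\theta^*}=v^*$, and put $\Theta^*=\{\theta:v_\theta=v^*\}$. We assume that, on a neighborhood of $\theta^*$, the map $\theta\mapsto v_\theta$ has a Lipschitz Jacobian, the bounds (1) hold with fixed $N,D$, and

$$\|v_\theta-v^*\|\ge\sigma\operatorname{dist}(\theta,\Theta^*) \tag{7}$$

for some $\sigma>0$. We define $\alpha_\nu$ using this $\sigma$. If the Jacobian has locally constant rank, (7) holds for any $\sigma$ below its smallest positive singular value at $\theta^*$.

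**Theorem 6.1 (Local rate for a nonlinear ansatz).** *Let $\mathcal L$ be $\mu$-strongly convex and $L$-smooth with minimizer $v^*$. Let $\lambda>0$ and assume (5). There is a problem-dependent constant $C_*$ such that, for every $\theta_0$ near $\theta^*$, some event $\mathcal E$ of probability at least $1-C_*\|\theta_0-\theta^*\|$ satisfies*

$$\mathbb E\big[\|v_{\theta_t}-v^*\|^2\mathbf 1_{\mathcal E}\big]\le C_*\Big(1-\frac\xi6\,\eta\mu\alpha_\nu\Big)^t\|\theta_0-\theta^*\|^2\qquad\text{for all }t.$$

In variational Monte Carlo the distribution also changes with $\theta$, and the normalization is estimated from the batch. Let $\Omega$ be finite. Let $H$ be a real symmetric Hamiltonian with eigenvalues $E_0<E_1\le\dots\le E_{\max}$. For a real wavefunction $\psi_\theta$, put $v_\theta=\psi_\theta/\|\psi_\theta\|$, with the Euclidean norm.

MinSR draws $k$ independent samples from the Born distribution $v_\theta^2$. It evaluates $O=\nabla_\theta\log|\psi_\theta|$ and $E_{\rm loc}=H\psi_\theta/\psi_\theta$, and subtracts their batch means to obtain $\bar O_S$ and $\bar E_S$. Its update is

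$$\theta_{t+1}=\theta_t-\eta\,\bar O_S^\top(\bar O_S\bar O_S^\top+\lambda I)^{-1}\bar E_S.$$

**Theorem 6.2 (Local rate for MinSR).** *Suppose $v^*=v_{\theta^*}$ is a ground state with no zero entry. Near $\theta^*$, suppose that $\psi_\theta$ is $C^2$, that (7) holds, and that (1) holds for $\phi=O-\mathbb EO$ with $N-1$ in place of $N$. Put*

$$\mu=E_1-E_0,\qquad L=E_{\max}-E_0.$$

*If $\lambda>0$ and (5) holds, with $C_\xi$ enlarged by an absolute factor, then MinSR satisfies the conclusion of Theorem 6.1.*

Both proofs are in Appendix D. The required sample size involves the effective dimension and the square root of the ratio of spectral width to gap. It has no explicit dependence on $n$, $|\Omega|$ or $\sigma$.

## 7 Restoring Stability

Formula (3) suggests cancelling the weights $1/\delta_i$. Define the *reweighted* direction

$$\tilde d_S(r)=\frac1{k\nu}\,J_S^\top B_S\operatorname{diag}(B_S)^{-1}r_S.$$

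The diagonal costs $O(k^3)$ to compute, whereas forming $J_SJ_S^\top$ already costs $O(nk^2)$. By (3) and independence,

$$\mathbb E\,\tilde d_S(r)=MJ^\top r,\qquad M=\nu^{-1}\,\mathbb ER_{S-1}. \tag{8}$$

This is the property that [1, Lemma 4.1] obtains from SVS.

**Theorem 7.1 (Convergence of reweighted SNG).** *Consider the iteration $\theta_{t+1}=\theta_t-\eta_t\tilde d_S(r)$.*

1. *Let $\lambda=k\nu>0$, with any $k\ge1$. Suppose $\Phi(\theta)=\mathcal L(v_\theta)$ is bounded below and has a Lipschitz gradient. Suppose also that $\|F\|$ is bounded and $\mathbb E\|\phi(x)r(x)\|^2\le C'(1+\|\nabla\Phi\|^2)$, uniformly in $\theta$. If $\sum_t\eta_t^2<\infty$, then $\sum_t\eta_t\mathbb E\|\nabla\Phi(\theta_t)\|^2<\infty$.*
2. *In Problem 2.1, let $\lambda=k\nu>0$ and $k\ge CN\log(2ND)$, where $C$ is absolute. For every $\kappa$ and every constant step $0<\eta\le1/(3L)$,*
$$\mathbb E\|\theta_t-\theta^*\|_G^2\le\tfrac54(1-\eta\mu\alpha_\nu)^t\|\theta_0-\theta^*\|_G^2.$$
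3. *In the setting of Theorem 5.1, the bound (6) holds as soon as $k\ge C\log(\kappa n)$ and $0<\eta\le c/L$.*

The proof is in Appendix E.

## Conclusions

With independent samples, SNG attains the rate suggested by the sketch-and-project picture once the weights $1/\delta_i$ vary by a relative amount of less than about $\kappa^{-1/2}$. This gives a sharp threshold in both regimes studied here. Below it, no step size or momentum stabilizes the worst case, but cancelling the weights does.

The results have limits. The rates assume consistency, finite $\kappa$ and independent samples, and the nonlinear rates are local. The lower bounds use constructed losses, so a particular Hamiltonian or differential operator may be stable with fewer samples. Determining the threshold for local Hamiltonians, treating Markov chain samples, and testing the reweighting numerically are natural next steps.

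## References

[1] G. Goldshlager, J. Hu, L. Lin. A sketch-and-project analysis of subsampled natural gradient algorithms. ICML, 2026. arXiv:2508.21022.

[2] G. Goldshlager, J. Hu, L. Lin. Worth their weight: randomized and regularized block Kaczmarz algorithms without preprocessing. arXiv:2502.00882.

[3] A. Chen, M. Heyl. Empowering deep neural quantum states through efficient optimization. Nature Physics, 2024.

[4] G. Goldshlager, N. Abrahamsen, L. Lin. A Kaczmarz-inspired approach to accelerate the optimization of neural network wavefunctions. J. Comput. Phys., 2024.

[5] Y. Ren, D. Goldfarb. Efficient subsampled Gauss-Newton and natural gradient methods for training neural networks. arXiv:1906.02353.

[6] F. Roosta-Khorasani, M. Mahoney. Sub-sampled Newton methods. Math. Program., 2019.

[7] Y. Wang, X. Liu. Momentum stability and adaptive control in stochastic reconfiguration. arXiv:2604.18357.

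[8] T. Hur. Stochastic reconfiguration as statistical filtering for overparameterized neural quantum states. arXiv:2609.23334.

[9] M. Dereziński, E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585.

[10] M. Dereziński, D. Needell, E. Rebrova, J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673.

[11] C. Niu, Z. Liao, Z. Ling, M. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583.

[12] C. Niu, S. Garg, M. Dereziński, Z. Liao. Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955.

[13] J. Angrist, G. Imbens, A. Krueger. Jackknife instrumental variables estimation. J. Appl. Econometrics, 1999.

[14] N. Nayak et al. Correcting stochastic update bias in preconditioned language model optimizers. arXiv:2605.20756.

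[15] G. Strang. Eigenvalues of Jordan products. Amer. Math. Monthly, 1962.

[16] F. Bach. Sharp analysis of low-rank kernel matrix approximations. COLT, 2013.

[17] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.

[18] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Kernel alignment risk estimator: risk prediction from training data. NeurIPS, 2020.

[19] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.

[20] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

[21] Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.

[22] J. Müller, M. Zeinhofer. Achieving high accuracy with PINNs via energy natural gradient descent. ICML, 2023.

## A Proofs for Convergence above the Threshold

**Proof of Lemma 4.1.** Put $\omega=(r(z)-\hat r(z))/\delta$. By (2), $\omega$ is the last entry of $B_{S^+}r_{S^+}$. We compute one expectation in two ways, first by exchangeability and then by (2):

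$$(k+1)\mathbb E[f(z)\omega]=\mathbb E[f_{S^+}^\top B_{S^+}r_{S^+}]=\mathbb E[f_S^\top B_Sr_S]+\mathbb E[(f(z)-\hat f(z))\omega].$$

Hence $\mathbb E[f_S^\top B_Sr_S]=\mathbb E[(kf(z)+\hat f(z))\omega]$. Subtract $\bar\nu$ times this from the identity $\langle f,r\rangle-\mathbb E\langle f,\hat r\rangle=\mathbb E[\delta f(z)\omega]$. ∎

For any batch $U$, put $A_U=J_U^\top J_U+k\nu I$. Let $Z_U$ be the smallest number with $kG\preceq Z_UA_U$. Adding a sample cannot increase $Z_U$, and always $Z_U\le D$.

**Lemma A.1 (Moments of $Z_U$).** *Let $\zeta\in(0,1]$ and $|U|\ge k-1$. If $k\ge C(\zeta)N\log(2ND)$, then $\mathbb E(Z_U-1)_+^3\le\zeta^3$.*

*Proof.* We use the following form of the matrix Bernstein inequality [19, Theorem 7.7.1]. Let $Y$ be a sum of independent centered symmetric matrices, each with largest eigenvalue at most $1$, and let $\mathbb EY^2\preceq V$. For $t\ge\sqrt{\|V\|}+1/3$,

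$$\mathbb P(\lambda_{\max}(Y)\ge t)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+t/3}\Big).$$

We may take $|U|=k-1$. Put $\psi_i=G^{-1/2}\phi(x_i)$, $P=\mathbb E\psi_i\psi_i^\top\preceq I$ and $Y=\sum_i(P-\psi_i\psi_i^\top)$. Then

$$G^{-1/2}A_UG^{-1/2}=kI-P-Y,\qquad \mathbb EY^2\preceq kNP,\qquad \operatorname{tr}P\le N.$$

Raise the top eigenvalue of $P$ to $1$ and multiply by $kN$ to obtain $V$. Then $\|V\|=kN$ and $\operatorname{tr}V/\|V\|\le2N$.

Take $t=\zeta k/8$, which is admissible and at least $1$ when $C(\zeta)$ is large. Outside an event of probability $8Ne^{-\zeta^2k/(256N)}$, we have $Z_U\le(1-\zeta/4)^{-1}\le1+\zeta/2$. Therefore

$$\mathbb E(Z_U-1)_+^3\le\zeta^3/8+8ND^3e^{-\zeta^2k/(256N)}\le\zeta^3.\qquad∎$$

**Proof of Lemma 4.2.** Put $\zeta=\xi/4$ and $\tau=N/k$. Choose $C_\xi$ so that Lemma A.1 applies and $\tau\le\zeta$. In particular $\bar\nu\le(1+\zeta/2)\nu\le\frac98\nu$.

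*Second moment.* For $a\in\mathbb R^k$, the vector $y=J_S^\top B_Sa=A_S^{-1}J_S^\top a$ satisfies $\|y\|_{A_S}\le\|a\|$. Consequently

$$\|J_S^\top B_Sa\|_G^2\le\frac1k\sum_iZ_{S-i}\,a_i^2. \tag{9}$$

Since $Z_{S-i}$ is independent of $x_i$,

$$\mathbb E\|d_S(r)\|_G^2\le(1+\zeta)\|r\|^2. \tag{10}$$

The stated second moment bound follows from $(1+\zeta/2)(1+\zeta)\le1+2\zeta$.

*Mean.* Define $w$ by $\langle f,w\rangle=\mathbb E[f_S^\top B_Sr_S]$ for all $f$. Then $J^\top w=\mathbb E\,d_S(r)$. Since $\|B_S\|\le1/\lambda$, we have $\nu\|w\|\le\|r\|$.

Write $\delta=\lambda(1+\ell)$, where $\ell=\phi(z)^\top A_S^{-1}\phi(z)\in[0,\tau Z_S]$. With $\omega$ as above, (4) becomes

$$\langle f,\,r-(JJ^\top+\bar\nu I)w\rangle=\mathbb E\Big[\Big(\big(\ell-\tfrac\tau2\big)f(z)-\frac{1+\tau/2}k\hat f(z)\Big)\lambda\omega\Big].$$

By exchangeability,

$$\mathbb E(\lambda\omega)^2=\frac{\mathbb E\|\lambda B_{S^+}r_{S^+}\|^2}{k+1}\le\|r\|^2.$$

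Next, $|\ell-\tau/2|\le\tau/2+\tau(Z_S-1)_+$, and this bound is independent of $z$. Finally, (10) gives $\mathbb E\hat f(z)^2\le(1+\zeta)\|f\|^2$. By Cauchy–Schwarz, the bias is at most

$$\Big(\frac\tau2+\tau\zeta+\frac{(1+\zeta/2)^2}k\Big)\|f\|\|r\|\le(1+2\zeta)\frac{N+2}{2k}\|f\|\|r\|.$$

Take the supremum over unit $f$. ∎

For a smooth strongly convex loss, the error $u=v-v^*$ and the gradient $r$ satisfy

$$\langle u,r\rangle\ge\frac a{\mu+L}\big(\mu L\|u\|^2+\|r\|^2\big) \tag{11}$$

with $a=1$ [21, Theorem 2.1.12].

**Lemma A.2 (Tolerance to bias).** *Assume (11). Let $\epsilon\ge0$, $0<s\le a-\epsilon\frac{\kappa+1}{2\sqrt\kappa}$ and $0<\eta\le s/(\gamma L)$. Then*

$$-2\eta\big(\langle u,r\rangle-\epsilon\|u\|\|r\|\big)+\eta^2\gamma\|r\|^2\le-s\eta\mu\|u\|^2.$$

*Proof.* Let $W=\mu L\|u\|^2+\|r\|^2$. Since $\|u\|\|r\|\le W/(2\sqrt{\mu L})$, the bracket is at least $sW/(\mu+L)\ge sW/(2L)$. The step size condition then makes the coefficient of $\|r\|^2$ nonpositive. ∎

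**Proof of Theorem 4.3.** Put $\Delta=\theta_t-\theta^*$, $u=J\Delta$ and $V_t=\|\Delta\|^2_{F+\bar\nu I}$. Let $\epsilon=(1+\xi/2)(N+2)/(2k)$. We have

$$\Delta^\top(F+\bar\nu I)J^\top w=\langle u,(JJ^\top+\bar\nu I)w\rangle,$$

so Lemma 4.2 gives

$$\mathbb E[V_{t+1}\mid\theta_t]\le V_t-2\eta\big(\langle u,r\rangle-\epsilon\|u\|\|r\|\big)+\tfrac32\eta^2\|r\|^2.$$

By (5),

$$\epsilon\,\frac{\kappa+1}{2\sqrt\kappa}\le\frac{1+\xi/2}{1+\xi}\le1-\frac\xi4. \tag{12}$$

Lemma A.2 therefore applies with $s=\xi/5$ and $\gamma=8/5$. The slack in these two constants is used in Appendix D.

Almost surely every step lies in $\operatorname{range}(F)$, so $\|u\|^2\ge\frac89\alpha_\nu V_t$. Hence $\mathbb E[V_{t+1}\mid\theta_t]\le(1-\xi\eta\mu\alpha_\nu/6)V_t$. Iterate and use $G\preceq F+\bar\nu I\preceq\frac98G$. ∎

## B Proofs for Divergence below the Threshold

**Lemma B.1 (Instability criterion).** *Suppose the coordinate functions $\phi_1,\dots,\phi_n$ are nonzero and orthogonal, and $\mathbb E\|d_S(r)\|\le C\|r\|$ for all $r$. Define $h\in\mathcal H$ by $\mathbb E[d_S(r)]_1=\langle h,r\rangle$, and suppose $h\perp\phi_j$ for $j\ge2$. Put $f=\phi_1/\|\phi_1\|$. If a unit function $g\perp\operatorname{range}(J)$ satisfies*

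$$\langle h,f\rangle+\frac{\kappa-1}{2\sqrt\kappa}\langle h,g\rangle<0, \tag{13}$$

*then some quadratic loss of condition number $\kappa$ gives an unstable instance.*

*Proof.* Let $\mathcal L(v)=\frac12\langle v,Hv\rangle$, so that $\theta^*=0$. On the plane with basis $(f,g)$ take

$$H=\frac1{\kappa+1}\begin{pmatrix}2\kappa&(\kappa-1)\sqrt\kappa\\(\kappa-1)\sqrt\kappa&\kappa^2+1\end{pmatrix},$$

and take $H=I$ on its orthogonal complement. The block has trace $\kappa+1$ and determinant $\kappa$, so its eigenvalues are $1$ and $\kappa$. By (13), $c_0=-\langle h,H\phi_1\rangle>0$. Also $\pi=\langle h,\phi_1\rangle=1-\mathbb E(R_S)_{11}$ lies in $[0,1]$.

Start from $\theta_0=\mathbf e_1$. The means $y_t=\mathbb E(\theta_t)_1$ and $m_t=\mathbb E(\varphi_t)_1$ obey

$$m_{t+1}=\beta(1-\pi)m_t-c_0y_t,\qquad y_{t+1}=y_t-\eta_tm_{t+1}.$$

Induction gives $m_t\le0$ and $y_{t+1}\ge(1+c_0\eta_t)y_t>0$. ∎

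**Proof of Theorem 4.4.** Take disjoint intervals $I_1,I_2\subset[0,1]$ of total length less than $1$, with normalized indicators $\chi_1,\chi_2$. On each of them, $\phi$ will be a constant multiple of $\mathbf e_1$. Split the remainder into $n-1$ intervals, on which $\phi$ takes the values $\min(1,\sqrt\nu)\,\mathbf e_j$ for $j=2,\dots,n$. These points have leverage at most $1$.

Every $A_S$ is diagonal, so

$$h(x)=k\,\phi_1(x)\,\mathbb E\frac1{\phi_1(x)^2+Y},\qquad Y=k\nu+\sum_{i<k}\phi_1(x_i)^2.$$

This function is supported on $I_1\cup I_2$. It remains to verify (13).

*Case 1.* The hypothesis forces $N>1$ and $\kappa>9$. Put $b=N(1+\nu)$. Take $|I_1|=1/(2b)$ with $\phi_1=\sqrt b$ there, and $|I_2|=1/2$ with $\phi_1=1$ there. Then $F_{11}=1$ and the leverage is at most $N$. We have

$$f=\frac{\chi_1+\chi_2}{\sqrt2},\qquad h=\frac{w_1\chi_1+w_2\chi_2}{\sqrt2},\qquad w_1=\mathbb E\frac k{b+Y},\qquad w_2=\mathbb E\frac k{1+Y}.$$

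Two decreasing functions of $Y$ are nonnegatively correlated. Using this, Jensen's inequality and $1+\mathbb EY=k(1+\nu)$, we get

$$w_2-w_1=\mathbb E\frac{k(b-1)}{(b+Y)(1+Y)}\ge\frac{(b-1)w_1}{k(1+\nu)}\ge\frac{N-1}k\,w_1\ge\frac{4w_1}{\sqrt\kappa-3}.$$

Thus

$$\frac{w_2-w_1}{w_2+w_1}\ge\frac2{\sqrt\kappa-1}>\frac{2\sqrt\kappa}{\kappa-1}.$$

This is (13) for $g=(\chi_1-\chi_2)/\sqrt2$.

*Case 2.* Assume $\nu\le1$. Take $|I_1|=1/N$ with $\phi_1=\sqrt N$ there, and $|I_2|=1/4$ with $\phi_1=\sqrt\nu$ there. The leverage is at most $N$, and $\phi_1=\chi_1+\frac12\sqrt\nu\,\chi_2$.

Write $h=h_1\chi_1+h_2\chi_2$. Then $0\le h_1\le k/N\le\frac14\log(1/\nu)$. With probability at least $4^{-k/N}$, none of the other $k-1$ samples lies in $I_1$. On this event $\nu+Y\le2k\nu$, so

$$h_2\ge\frac{4^{-k/N}}{4\sqrt\nu}\ge\tfrac14\nu^{-0.15}.$$

In the basis $(\chi_1,\chi_2)$, it follows that $f\to(1,0)$ and $h/\|h\|\to(0,1)$ as $\nu\to0$, uniformly in $N$ and $k$. Let $g$ be the unit vector in this plane that is orthogonal to $f$ and tends to $(0,-1)$. Then (13) holds for all $\nu\le\nu_0(\kappa)$. ∎

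## C Proofs for Gaussian Jacobians

In this appendix, $c$ and $C$ depend only on $p$ and may change between lines. We assume $k\ge C$. For a random variable $Y\ge0$, write $Y\prec a$ if $\|Y\|_{L^{ck}}\le Ca$. After changing the constants, this relation is preserved by sums and products of a fixed number of terms. It is also preserved by maxima of $k+1$ terms with common constants. It controls all the fixed moments used below.

We use Gaussian concentration for Lipschitz functions and equivalence of moments for Gaussian polynomials of fixed degree. We also use two bounds for an $a\times b$ standard Gaussian matrix $\Gamma$ [20, Propositions 10.1 and 10.4]:

$$\mathbb E\|\Gamma T\|\le\|T\|_{\rm HS}+\sqrt a\,\|T\|,\qquad \mathbb P\Big(\|\Gamma^+\|\ge\frac{e\sqrt b}{b-a+1}\,t\Big)\le t^{-(b-a+1)}. \tag{14}$$

Here $T$ is fixed, and the second bound requires $b\ge a+4$ and $t\ge1$.

For a batch $U$, write $J_U=X\Sigma$ with $X$ standard Gaussian. Put $Q_U=\Sigma R_U\Sigma$, so that $\delta_U(z)=\lambda+z^\top Q_Uz$. Define $A_U$ and $Z_U$ as in Appendix A, with $\nu=k^{-p}$.

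**Lemma C.1 (Batch estimates).** *For $k-2\le|U|\le k+1$,*

$$\|B_U\|\prec\frac1{k\nu},\quad Z_U\prec1,\quad R_U\preceq\nu Z_UG^{-1},\quad \|Q_U\|\prec\nu,\quad \mathbb E\frac1{(Q_U)_{ii}}\le\frac1{\sigma_i^2}+\frac C\nu. \tag{15}$$

*If $|U|\in\{k-1,k\}$ and $z$ is an independent sample, then $\delta=\delta_U(z)$ and $\bar\delta=\mathbb E\delta$ satisfy*

$$\delta\prec k\nu,\qquad \delta^{-1}\prec\frac1{k\nu},\qquad ck\nu\le\bar\delta\le Ck\nu,\qquad \|\delta-\bar\delta\|_{L^6}\le C\sqrt k\,\nu. \tag{16}$$

*Proof.* Let $X'$ consist of the first $4k$ columns of $X$. Then $\|B_U\|\le\sigma_{4k}^{-2}\|(X')^+\|^2\prec1/(k\nu)$ by (14). The same bound holds for the matrix $B^{(i)}$ formed after deleting the $i$th column $X_i$. The Sherman–Morrison formula gives

$$1/(Q_U)_{ii}=\sigma_i^{-2}+X_i^\top B^{(i)}X_i.$$

The last term has mean $\mathbb E\operatorname{tr}B^{(i)}\le C/\nu$.

Now let $X''$ consist of the first $\lfloor k/4\rfloor$ columns of $X$. Let $T$ be $\Sigma$ with the corresponding entries set to zero. The power law gives $\|T\|^2\le C\nu$ and $\|T\|_{\rm HS}^2\le Ck\nu$. By (14) and concentration, $\|XT\|\prec\sqrt{k\nu}$ and $\|(X'')^+\|\prec k^{-1/2}$. For every $y$,

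$$\|\Sigma y\|\le\|(X'')^+\|\big(\|J_Uy\|+\|XT\|\|y\|\big)+\|T\|\|y\|.$$

Squaring shows that $Z_U\prec1$.

Since $\lambda\le k\nu$, we have $R_U\preceq k\nu A_U^{-1}\preceq\nu Z_UG^{-1}$. Thus $Q_U\preceq Z_U\Lambda$, where $\Lambda=\operatorname{diag}(\min(\nu,\sigma_i^2))$ and $\operatorname{tr}\Lambda\le Ck\nu$. This gives

$$\|Q_U\|\prec\nu,\qquad \|Q_U\|_{\rm HS}\prec\sqrt k\,\nu,\qquad \delta\le k\nu+Z_U\,z^\top\Lambda z\prec k\nu.$$

By (2), $\delta^{-1}\le\|B_{(U,z)}\|\prec1/(k\nu)$. The bounds on $\bar\delta$ follow, using Jensen's inequality for the lower one.

It remains to prove concentration. Conditioning on $U$ gives $\|z^\top Q_Uz-\operatorname{tr}Q_U\|_{L^6}\le C\sqrt k\,\nu$. By (2), the matrix $Q_{U-i}-Q_U$ is positive semidefinite, has rank at most one, and is bounded above by $Q_{U-i}$. Hence

$$0\le\operatorname{tr}Q_{U-i}-\operatorname{tr}Q_U\le\|Q_{U-i}\|\prec\nu.$$

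Reveal the samples one at a time. Since $Q_{U-i}$ does not depend on $x_i$, each martingale difference $D_i$ of $\operatorname{tr}Q_U$ has $L^6$ norm at most $C\nu$. Burkholder's inequality $\|\sum_iD_i\|_{L^6}\le C(\sum_i\|D_i\|_{L^6}^2)^{1/2}$ completes the proof. ∎

### C.1 Proof of Theorem 5.1, Part 1

*Step 1: an exceptional set.* For $y=J_S^\top B_Sa$ we have $\|J_Sy\|\le\|a\|$ and $\|y\|^2\le\|B_S\|\|a\|^2$. Therefore

$$\|J_S^\top B_Sa\|_G^2\le\frac{Y_S}k\|a\|^2,\qquad Y_S=Z_S(1+k\nu\|B_S\|)\prec1. \tag{17}$$

The variable $Y_S$ is symmetric in the samples. Let

$$\Omega_0=\big\{x:\mathbb E[Y_S\mid x_1=x]\le e\|Y_S\|_{L^{ck}}\big\}.$$

Jensen's and Markov's inequalities give $\rho(\Omega_0^c)\le e^{-ck}$. Split $r=r^0+r^1$, with $r^0=r\mathbf 1_{\Omega_0}$. For $u\in\operatorname{range}(J)$ we then have

$$\mathbb E\|d_S(r^0)\|_G^2\le C\|r\|^2,\qquad \mathbb E\|d_S(r^1)\|_G\le Ce^{-ck}\|r\|,\qquad |\langle u,r^1\rangle|\le Ce^{-ck}\|u\|\|r\|. \tag{18}$$

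The first bound follows from (17) and the definition of $\Omega_0$. For the second, $d_S(r^1)$ vanishes outside an event of probability at most $ke^{-ck}$. Apply Hölder's inequality with exponents $4,4,2$ to $\sqrt{Y_S}$, the indicator of this event, and $\|r_S\|/\sqrt k$. The third follows from Hölder's inequality because $u$ is Gaussian.

*Step 2: the bias.* Take $\bar\nu=\mathbb E\delta_S(z)/k$ and $\bar G=F+\bar\nu I$. By (16), $cG\preceq\bar G\preceq CG$. Apply (4) to $f=u=J\Delta$ and to $r^0$. Its integrability conditions follow from (15).

By (18), $\|r^0(z)-\widehat{r^0}(z)\|_{L^2}\le C\|r\|$. Given $S$, the variable $\hat u(z)$ is centered Gaussian with variance at most $Y_S\|u_S\|^2/k$. Hence $\|\hat u(z)\|_{L^4}\le C\|u\|$. Hölder's inequality and (16) give

$$\Big\|\frac{(\delta-\bar\delta)u(z)-\bar\nu\hat u(z)}\delta\Big\|_{L^2}\le\frac C{\sqrt k}\|u\|.$$

The left side of (4) equals $\langle u,r^0\rangle-\Delta^\top\bar G\,\mathbb E\,d_S(r^0)$. Using (18) and $k\ge C\kappa$, we conclude that

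$$\big|\Delta^\top\bar G\,\mathbb E\,d_S(r^0)-\langle u,r\rangle\big|\le\frac{\|u\|\|r\|}{2\sqrt\kappa}. \tag{19}$$

*Step 3: contraction.* Let $\Delta=\theta_t-\theta^*\neq0$, and let $r$ be the current gradient, so that $\|r\|\le L\|u\|$. By (18), (19) and Lemma A.2 with $s=1/2$,

$$\mathbb E\|\Delta-\eta d_S(r^0)\|_{\bar G}^2\le\|\Delta\|_{\bar G}^2-\tfrac12\eta\mu\|u\|^2$$

for $\eta\le c/L$. Put $y=\|u\|/\|\Delta\|_{\bar G}$, which satisfies $y\ge c(k/n)^{p/2}$. Taking square roots and adding the contribution of $r^1$ gives

$$\mathbb E\|\Delta-\eta d_S(r)\|_{\bar G}\le\big(1-\tfrac14\eta\mu y^2+C\eta Le^{-ck}y\big)\|\Delta\|_{\bar G}.$$

When $k\ge C\log(\kappa n)$, the last term in the bracket is at most $\eta\mu y^2/8$. Iterating proves (6). ∎

### C.2 Proof of Theorem 5.1, Part 2

Let $|U|=k-1$, $Q=Q_U$ and $\delta=\delta_U(z)$. Since $\sigma_1=1$, formula (3) shows that the function in Lemma B.1 is

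$$h(z)=k\,\mathbb E_U\frac{(Qz)_1}\delta.$$

The distribution of $Q$ is invariant under conjugation by diagonal sign matrices. So $h$ is odd in $z_1$, and hence orthogonal to $z_j$ for $j\ge2$. By Lemma C.1, $\|(Qz)_1\|_{L^6}\le C\nu$ and $\|h\|\le C$. The integrability hypothesis of Lemma B.1 follows from (17).

Take $f(z)=z_1$ and

$$g(z)=\frac{z_1}{\sqrt{2k}}\sum_{i=2}^{k+1}(z_i^2-1).$$

This is a unit function orthogonal to all linear functions, and $\|g\|_{L^6}\le C$. Insert the identity

$$\frac1\delta=\frac2{\bar\delta}-\frac\delta{\bar\delta^2}+\frac{(\delta-\bar\delta)^2}{\bar\delta^2\delta}$$

into $\langle h,g\rangle$. The constant terms, including the $\lambda$ in the second term, contribute zero. By Hölder's inequality and (16), the last term contributes at most $C/k$ in absolute value.

For the remaining term, Gaussian integration by parts gives, for $i\ne1$,

$$\mathbb E_z\big[(Qz)_1(z^\top Qz)\,z_1(z_i^2-1)\big]=\partial_1\partial_i^2\big[(Qz)_1\,z^\top Qz\big]=2Q_{11}Q_{ii}+4Q_{1i}^2.$$

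The function $(a,b)\mapsto1/(ab)$ is convex on the positive quadrant. Jensen's inequality and (15) therefore give

$$\mathbb E\,Q_{11}Q_{ii}\ge\frac1{\mathbb E[1/Q_{11}]\,\mathbb E[1/Q_{ii}]}\ge c\nu^2\qquad(2\le i\le k+1).$$

Consequently, for $k\ge C$,

$$\langle h,g\rangle\le-\frac k{\bar\delta^2}\cdot\frac{ck\nu^2}{\sqrt{2k}}+\frac Ck\le-\frac c{\sqrt k}.$$

Since $\langle h,f\rangle\le C$, criterion (13) holds once $\kappa\ge Ck$. ∎

## D Proofs for Nonlinear Models

**Proof of Theorem 6.1.** Constants in this proof may depend on the problem. Let $\mathcal B$ be the closed ball of radius $\varrho$ around $\theta^*$. Take $\varrho$ small enough that the assumptions hold on the ball of radius $2\varrho$. Define

$$V(\theta)=\|v_\theta-v^*\|^2+\bar\nu\operatorname{dist}(\theta,\Theta^*)^2.$$

Fix $\theta\in\mathcal B$. Let $\Delta$ be its displacement from a nearest point of $\Theta^*$, and put $u=v_\theta-v^*$. By Taylor's theorem and (7),

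$$\|J\Delta-u\|\le C\|\Delta\|^2\le C\varrho\|u\|. \tag{20}$$

Let $d=d_S(r)$, $\theta^+=\theta-\eta d$ and $u^+=v_{\theta^+}-v^*$. If $\theta^+\in\mathcal B$, then $\|u^+\|\le C\varrho$ and $\|u^+-(u-\eta Jd)\|\le C\eta^2\|d\|^2$. The inequality $\|a\|^2\le\|b\|^2+2\|a\|\|a-b\|$ gives

$$V(\theta^+)\mathbf 1_{\theta^+\in\mathcal B}\le\|u-\eta Jd\|^2+\bar\nu\|\Delta-\eta d\|^2+C\varrho\eta^2\|d\|^2.$$

This also holds when $\theta^+\notin\mathcal B$, because the right side is nonnegative.

Take expectations, with $w$ from Lemma 4.2. The coefficient of $-2\eta$ is

$$\langle u,(JJ^\top+\bar\nu I)w\rangle+\bar\nu\langle J\Delta-u,w\rangle.$$

By (20) and $\nu\|w\|\le\|r\|$, this is at least $\langle u,r\rangle-(\epsilon+C\varrho)\|u\|\|r\|$, with $\epsilon$ as in (12). The coefficient of $\eta^2$ is at most $(\frac32+C\varrho)\|r\|^2$.

For small $\varrho$, Lemma A.2 still applies with $s=\xi/5$ and $\gamma=8/5$. This remains true if (11) is known only with $a=1-C\varrho$. By (7), $\|u\|^2\ge\frac89\alpha_\nu V(\theta)$. Writing $q=\xi\eta\mu\alpha_\nu/6$ and letting $T$ be the first exit time from $\mathcal B$, we obtain

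$$\mathbb E[V(\theta_t)\mathbf 1_{T>t}]\le(1-q)^tV(\theta_0).$$

Inside $\mathcal B$ we have $\mathbb E\|d\|\le C\|r\|\le C\|u\|$. The expected path length up to the exit is therefore

$$\mathbb E\sum_{t<T}\|\theta_{t+1}-\theta_t\|\le C\eta\sum_{t\ge0}(1-q)^{t/2}\sqrt{V(\theta_0)}\le C\|\theta_0-\theta^*\|.$$

If $\|\theta_0-\theta^*\|\le\varrho/2$, an exit requires path length at least $\varrho/2$. Markov's inequality proves the theorem with $\mathcal E=\{T=\infty\}$. ∎

**Proof of Theorem 6.2.** Shift $H$ so that $E_0=0$. For $v=v_\theta$, put $E=\langle v,Hv\rangle$ and $r=(H-E)v$. Beyond the local assumptions on $v_\theta$, the preceding proof uses only (11), the bound $\|r\|\le L\|u\|$, and the conclusions of Lemma 4.2. We verify these in turn.

*The two inequalities.* Let $o=\langle v,v^*\rangle=1-\|u\|^2/2$, which is positive near $\theta^*$. Then $\langle u,r\rangle=oE$ and $\|r\|\le\|Hv\|\le L\|u\|$. On the orthogonal complement of $v^*$ we have $(H-\mu)(L-H)\succeq0$. Thus

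$$(\mu+L)E\ge\|Hv\|^2+\mu L(1-o^2)\ge\|r\|^2+o\,\mu L\|u\|^2.$$

This gives (11) with $a=o^2\ge1-\|u\|^2$.

*Born sampling.* The map $f\mapsto f/v$ is an isometry from $\mathbb R^\Omega$ to $L^2(v^2)$. It sends $Jy$ to $\phi^\top y$ and $r$ to $E_{\rm loc}-E$. We may therefore verify Lemma 4.2 in $L^2(v^2)$, where $\phi$ and $r$ have mean zero.

*Batch centering.* For $b>0$, consider the augmented features $(\phi,b)$. Their Fisher matrix is $\operatorname{diag}(F,b^2)$, and their leverage is at most $N$. Their SNG direction $(y,y_0)$ minimizes

$$\sum_i\big(\phi(x_i)^\top y+by_0-r(x_i)\big)^2+\lambda\|y\|^2+\lambda y_0^2.$$

As $b\to\infty$, the intercept $by_0$ becomes unpenalized. Eliminating it subtracts the batch means, so $y$ converges to the MinSR direction.

The proof of Lemma 4.2 uses $D$ only as a deterministic bound on $Z_U$. We give such a bound that is independent of $b$. For $|U|=k-1$ and any $(y,y_0)$, put

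$$K=\frac1k\sum_{i<k}\big(\phi(x_i)^\top y+by_0\big)^2+\nu\big(\|y\|^2+y_0^2\big).$$

Then $\|y\|_G^2+\nu y_0^2\le DK$. Averaging the inequality

$$b^2y_0^2\le2\big(\phi(x_i)^\top y+by_0\big)^2+2N\|y\|_G^2$$

over $i$ gives $b^2y_0^2\le(4+2ND)K$. Hence $Z_U\le7ND$. With an enlarged $C_\xi$, Lemma 4.2 therefore holds for every $b$ and supplies a function $w_b$.

Let $\Pi$ be the projection onto mean-zero functions. The augmented kernel operator is $JJ^\top+b^2(I-\Pi)$. Applying $\Pi$ to the bias estimate gives

$$\|(JJ^\top+\bar\nu I)\Pi w_b-r\|\le\epsilon\|r\|.$$

Also $\mathbb Ey=J^\top\Pi w_b$, $\nu\|\Pi w_b\|\le\|r\|$ and $\mathbb E\|y\|^2_{F+\bar\nu I}\le(1+\xi/2)\|r\|^2$. Since $\Omega$ is finite, we may pass to the limit along a sequence on which $\Pi w_b$ converges. All four conclusions of Lemma 4.2 then hold for MinSR. ∎

## E Proofs for Reweighted SNG

**Proof of Theorem 7.1.** When $\lambda=k\nu$, we have $M=k\,\mathbb EA_{S-1}^{-1}$. Operator Jensen gives

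$$M\succeq k\big((k-1)F+k\nu I\big)^{-1}\succeq G^{-1}. \tag{21}$$

*Part 1.* By (3) and $\|R_{S-i}\|\le1$, we have $\mathbb E\|\tilde d_S(r)\|^2\le\nu^{-2}\mathbb E\|\phi(x)r(x)\|^2$. Smoothness, (8) and (21) then give

$$\mathbb E\Phi(\theta_{t+1})\le\mathbb E\Phi(\theta_t)-\eta_t(c-C\eta_t)\,\mathbb E\|\nabla\Phi(\theta_t)\|^2+C\eta_t^2,$$

with $c,C>0$ independent of $t$. All terms are finite by induction. Sum from an index beyond which $C\eta_t\le c/2$.

*Part 2.* Apply Lemma A.1 with $\zeta=1/4$, and take $C$ large enough that $\tau=N/k\le1/4$. Then $\|Z_{S-1}\|_{L^3}\le5/4$. In particular $M\preceq\frac54G^{-1}$, so $\frac45G\preceq M^{-1}\preceq G$.

Use (9) with $a_i=\delta_ir(x_i)/\lambda$. Since $\delta_i/\lambda\le1+\tau Z_{S-i}$, independence and Hölder's inequality give

$$\mathbb E\|\tilde d_S(r)\|_G^2\le\mathbb E\big[Z_{S-1}(1+\tau Z_{S-1})^2\big]\|r\|^2\le3\|r\|^2.$$

Let $V_t=\|\theta_t-\theta^*\|^2_{M^{-1}}$. By (8) and Lemma A.2 with $\epsilon=0$, $s=1$ and $\gamma=3$,

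$$\mathbb E[V_{t+1}\mid\theta_t]\le V_t-\eta\mu\|J(\theta_t-\theta^*)\|^2\le(1-\eta\mu\alpha_\nu)V_t.$$

Iterate and compare the norms.

*Part 3.* Sign symmetry makes $M$ diagonal. By (15), $M\preceq CG^{-1}$. The last bound in (15) and Jensen's inequality give $M_{ii}\ge(\nu+C\sigma_i^2)^{-1}$. Thus $\bar G=M^{-1}$ satisfies $cG\preceq\bar G\preceq CG$.

By (16) and (17),

$$\|\tilde d_S(r)\|_G^2\le\frac{\tilde Y_S}k\|r_S\|^2,\qquad \tilde Y_S=Y_S\max_i\Big(\frac{\delta_i}{k\nu}\Big)^2\prec1.$$

Step 1 of Appendix C.1, with $\tilde Y_S$ in place of $Y_S$, gives (18) for $\tilde d_S$. By (8), we have exactly $\Delta^\top\bar G\,\mathbb E\,\tilde d_S(r^0)=\langle u,r^0\rangle$. So (19) follows from (18) as soon as $k\ge C\log(\kappa n)$. Step 3 then applies unchanged and yields (6). ∎
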